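# The Price of an Unknown Baseline in Scale-Free Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial Multi Armed Bandits (MAB) in which the losses of all $n$ arms stay within $\epsilon$ of a large, unknown baseline $c_1,\dots,c_T$. With full information the baseline is free. With bandit feedback it is known to cost its entire magnitude in the worst case. We determine what a baseline with a given spectrum costs. If it has spectral density $S$, the minimax regret for large $T$ is $\Theta(\sqrt{nT\rho})$ with universal constants, where $\rho$ is the water level defined by $\int(\rho-S)_+=\epsilon^2$. Regret that scales with the effective range is therefore possible exactly when $S$ vanishes on a set of positive measure. One scale-free algorithm, which is told neither $S$ nor $\epsilon$, attains this rate for every $S$. Its guarantee holds for every individual loss sequence, and replaces the mean of the baseline's power spectrum by a quantity governed by its median. The analysis uses a new variance bound for temporally correlated sampling and a new construction of bounded noise that hides the best arm from an adaptive player.

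## 1 Introduction

In the adversarial MAB problem, an oblivious adversary fixes loss vectors $l_1,\dots,l_T\in\mathbb R^n$. In round $t$ the player pulls an arm $i_t$ and learns only $l_t(i_t)$. Its regret is
$$R_T=\mathbb E\left[\sum_{t=1}^T l_t(i_t)-\min_{i\in[n]}\sum_{t=1}^T l_t(i)\right].$$

This game has two symmetries. Multiplying all losses by a positive constant rescales the regret, and adding a number $c_t$ to every coordinate of $l_t$ leaves it unchanged. Full-information algorithms such as AdaHedge respect both (Cesa-Bianchi et al., 2007; de Rooij et al., 2014).

Bandit algorithms can adapt to the first symmetry. Putta and Agrawal (2022) obtain regret $\tilde{\mathcal O}(\sqrt{nL_2}+L_\infty\sqrt{nT})$ without knowing $L_\infty=\max_t\|l_t\|_\infty$ or $L_2=\sum_t\|l_t\|_2^2$.

This paper is about the second symmetry. Call $c\in\mathbb R^T$ an **$\epsilon$-baseline** of the losses if $|l_t(i)-c_t|\le\epsilon$ for all $t$ and $i$. One exists exactly when the effective range $\max_{t,i,j}|l_t(i)-l_t(j)|$ is at most $2\epsilon$. In applications the baseline is often far larger than $\epsilon$, because traffic, demand and market movements affect all arms together. Gerchinovitz and Lattimore (2016) showed that a white noise baseline makes the problem as hard as if $\epsilon$ were of order $L_\infty$. We ask what other baselines cost.

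### 1.1 Our Contributions

For an integrable function $S\ge0$ on the circle of frequencies, with Lebesgue measure normalized to mass one, define the **water level** $\rho=\rho(S,\epsilon)$ by
$$\int(\rho-S)_+=\epsilon^2 .$$

**A bound for every loss sequence.** We give a scale-free algorithm that competes with a whole family of Euclidean seminorms of the loss sequence, taken across time (Theorem 1). The simplest member yields the bound of Putta and Agrawal quoted above. Other members yield regret $\mathcal O(\sqrt{nT\rho(\hat S,\epsilon)})$ plus an additive term, where $\hat S$ is the empirical power spectrum of the baseline (Corollary 2). For example, if the baseline avoids one unknown frequency band of fixed width, the regret is $\mathcal O(\epsilon\sqrt{nT})$ plus its amplitude times $\mathcal O(n\log^3T)$ (Corollary 10).

**A matching lower bound for every spectrum.** For stationary baselines, $\sqrt{nT\rho}$ is the minimax rate up to universal constants (Theorem 3). If the baseline is multiplied by a growing factor, $\rho$ stays bounded exactly when $S$ vanishes on a set of positive measure. For an arbitrary covariance within blocks of rounds, Theorem 1 is tight up to $\sqrt{\log T}$ (Theorem 4).

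A baseline can be cheap without being predictable. Let $c_t=L(\zeta_t+\zeta_{t-1})$ with independent standard Gaussians $\zeta_t$ and $L\ge\epsilon$. Every predictor of $c_t$ has mean squared error at least $L^2$. So bounds based on magnitude, variance, path length or prediction error are all of order at least $L\sqrt{nT}$. But $S(\omega)=4L^2\cos^2(\omega/2)$ has a double zero, which gives $\rho^{3/2}\asymp L\epsilon^2$. The minimax regret for this spectrum is
$$\Theta\big(L^{1/3}\epsilon^{2/3}\sqrt{nT}\big).$$

The results have some limits. The algorithm knows $T$, and its additive term is linear in $L_\infty$. The hard baseline in Theorem 3 has exactly the prescribed covariance but need not be Gaussian.

### 1.2 Related Work

**Scale-Free Regret.** Hadiji and Stoltz (2023) adapt to the complete range of the losses. Chen and Zhang (2023) replace $L_2$ in the bound of Putta and Agrawal by $\sum_t\|l_t\|_\infty^2$, and Chen and Zhang (2024) obtain $\mathcal O(L_\infty\sqrt{nT})$. We use the clipping argument of the last paper. Our learning rate follows the self-tuning rule of de Rooij et al. (2014), as used by Putta and Agrawal.

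**Data-dependent Regret.** There are bounds in terms of variance (Hazan and Kale, 2011; Bubeck et al., 2018), prediction error (Rakhlin and Sridharan, 2013) and path length (Wei and Luo, 2018; Zhang, 2026). They remove the part of the baseline that can be forecast, and they can also exploit predictable differences between arms, which we do not attempt. By the Szegő–Kolmogorov formula, the best linear forecast of a stationary baseline observed in white noise of variance $\epsilon^2$ has mean squared error $\exp\int\log(S+\epsilon^2)$ on the noisy sequence. The water level is at most twice this quantity (Lemma 5) and can be arbitrarily smaller.

**Effective Range Regret.** The lower bound of Gerchinovitz and Lattimore (2016) corresponds to a constant $S$. It has been circumvented by giving the player side information (Cesa-Bianchi and Shamir, 2018) or a second observation per round (Thune and Seldin, 2018). We use ordinary bandit feedback.

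**Correlated Designs.** Moving a measurement to a quiet frequency is the principle of lock-in detection. Water-filling is due to Shannon (1949), and it also describes optimal jamming (Hughes and Narayan, 1988). In experimental design, Harshaw et al. (2024) trade covariate balance against robustness, and Guo et al. (2025) assign treatments by rounding a correlated Gaussian vector, as in Goemans and Williamson (1995). These works concern communication and estimation. Our player must also learn the design and pay for every pull. It cancels part of that cost with negative regret, a device used in other ways by Agarwal et al. (2017) and Qian and Wei (2026).

### 1.3 Organization

Section 2 gives the algorithm and the main results. Section 3 collects preliminaries. Section 4 analyzes the sampling scheme, and Section 5 the two full-information components. The upper bounds are proved in Section 6 and the lower bounds in Section 7.

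### 1.4 Notation

Throughout, $n\ge2$, $T\ge16n$ and $\epsilon>0$. The letter $C$ denotes a universal constant that may change between lines. We write $\Delta_n$ for the simplex, $\mathbf 1^i$ for its vertices, and $|E|$ for the normalized measure of a set of frequencies.

Time is cut into $N=\lceil T/D\rceil$ blocks $\mathcal B_b=\{(b-1)D+1,\dots,bD\}$. The **window** of block $b$ is $\mathcal W_b=\mathcal B_{b-1}\cup\mathcal B_b\cup\mathcal B_{b+1}$. Losses and baselines are zero outside $[T]$, and $c^b\in\mathbb R^{3D}$ is the restriction of $c$ to $\mathcal W_b$. Blocks that are congruent modulo 3 form a **track**. We write $s\prec b$ if $s$ is an earlier block of the same track as $b$.

A **design** is a positive semidefinite $3D\times3D$ matrix whose middle $D$ diagonal entries are at least 1. When a design is applied to window $b$, we index it by the rounds of $\mathcal W_b$. For $U\succeq0$, let $\|U\|_\square=\max_{\|x\|_\infty\le1}x^\top Ux$. Averaging over random signs shows that $\|U\|_\square\ge\operatorname{tr}U$.

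## 2 Algorithm

Putta and Agrawal describe a bandit strategy by a sampling scheme, an estimation scheme and a full-information strategy. We keep this division but apply it to blocks, because pulls that are independent across rounds expose the estimator to every frequency of the baseline.

**Sampling Scheme.** In block $b$ we draw two arms $a_b,a_b'$ and a Gaussian vector $w^b$ whose covariance is a design $Q_b$. In *carrier* rounds, the sign of $w^b_t$ decides which of the two arms is pulled. Keeping the same pair for $D$ rounds would normally multiply the regret by $\sqrt D$. To cancel this cost, *probe* rounds compare the two arms and *bet* rounds lean towards the one that has looked better.

**Estimation Scheme.** Let $y^b_t$ be $l_t(i_t)$ clipped to $[-\lambda_b,\lambda_b]$, for $t\in\mathcal W_b$. The inner product $\langle w^b,y^b\rangle$ estimates the difference between the two arms. It uses observations from block $b+1$, which is why we run three tracks.

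**Full-information Strategy.** The arms are drawn from an FTRL iterate. Its regularizer adds a log-barrier, as in Bubeck et al. (2018), to the square-root regularizer associated with Audibert and Bubeck (2009):
$$F_b(q)=\sum_{i=1}^n\big[f_b(q(i))-f_b(1/n)\big],\qquad f_b(x)=-4\beta_b\sqrt x-\alpha_b\log x .$$
The design is learned by matrix exponentiated gradient (Tsuda et al., 2005) over
$$\mathcal Q=\{\text{designs }Q:\ Q\succeq I/T,\ \operatorname{tr}Q\le2G\},$$
with the divergence $\mathrm{KL}(U\|Q)=\operatorname{tr}(U\log U-U\log Q-U+Q)$.

---

**Algorithm 1: Scale-Free MAB with Correlated Sampling**

Parameters: $D$ and $G$ with $3\le 3D\le G\le T$. Set $\gamma=\sqrt{n/T}$ and $Q_1=Q_2=Q_3=I$.

For $b=1,\dots,N$:

1. Set $\lambda_b=4\max_{t\le(b-2)D}|l_t(i_t)|$, $\ \alpha_b=60G\lambda_b\log T$ and $\beta_b=n^{-1/2}\sum_{s\prec b}M_s$.
2. Compute $p_b=\arg\min_{q\in\Delta_n}\big[F_b(q)+\sum_{s\prec b}\tilde L_s^\top q\big]$.
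3. Independently draw $a_b,a_b'\sim p_b$ and $w^b\sim\mathcal N(0,Q_b)$. Set $\kappa_b=1/\big(\beta_b\sqrt{p_b(a_b)}+\alpha_b\big)$.
4. In each round $t\in\mathcal B_b$, draw an independent type from the table below. The sign $x_t=+1$ means pulling $a_b$, and $x_t=-1$ means pulling $a_b'$.
5. Once block $b+1$ has ended, compute
$$Z_b=4\sqrt{2\pi}\,\langle w^b,y^b\rangle,\qquad \tilde L_b=\frac{Z_b}{p_b(a_b)}\mathbf 1^{a_b},\qquad M_b=\kappa_b\,y^{b\top}Q_by^b,$$
$$\Theta_b=\frac{\kappa_b}{\lambda_b}y^by^{b\top},\qquad Q_{b+3}=\arg\min_{Q\in\mathcal Q}\big[\operatorname{tr}(Q\Theta_b)+\mathrm{KL}(Q\|Q_b)\big].$$

| Type | Probability | Play |
|---|---|---|
| carrier | $1/\big(4\sqrt{(Q_b)_{tt}}\big)$ | $x_t=\operatorname{sign}(w^b_t)$ |
| probe | $1/4$ | a fair sign |
| bet | $1/4$ | a sign with mean $-256\kappa_b\sum_sx_sy^b_s$, summed over earlier probes $s\in\mathcal B_b$ |
| explore | $\gamma$ | a uniformly random arm |
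| idle | the remainder | a fair sign |

If $\lambda_b=0$, take $p_b$ uniform, $\kappa_b=0$ and $\Theta_b=0$.

---

Since $\log T\ge3$, we have $\kappa_b\lambda_b\le1/(180G)$. Hence the mean of a bet lies in $[-\frac12,\frac12]$, and
$$\kappa_b\|y^b\|_2^2\le\lambda_b,\qquad 0\preceq\Theta_b\preceq I,\qquad M_b\le G\lambda_b,\qquad\lambda_b\le4L_\infty. \tag{1}$$
Rescaling the losses does not change the algorithm's choices.

We measure the losses in window $b$ by
$$\Lambda_b(U)=\max\big\{x^\top Ux:\ x_t\in\{l_t(1),\dots,l_t(n)\}\text{ for all }t\in\mathcal W_b\big\}.$$

**Theorem 1.** *Let $l_1,\dots,l_T\in\mathbb R^n$ have effective range at most $2\epsilon$. Let $U_1,\dots,U_N$ be any sequence of designs of trace at most $G$ that consists of $K$ constant runs. Algorithm 1 satisfies*
$$R_T\le C\left(\sqrt{n\sum_{b=1}^N\Lambda_b(U_b)}+\epsilon\sqrt{nT}+(n+K)\,GL_\infty\log^2T\right).$$

With $D=1$, $G=3$ and $U_b=\operatorname{diag}(0,1,0)$, the first term is $\sqrt{n\sum_t\|l_t\|_\infty^2}$. Longer blocks allow designs that nearly annihilate the baseline, since every $\epsilon$-baseline satisfies
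$$\Lambda_b(U)\le2\,c^{b\top}Uc^b+2\epsilon^2\|U\|_\square. \tag{2}$$

A **taper** is a vector $\tau\in[0,1]^{3D}$ whose middle $D$ entries equal 1. It defines the empirical spectrum
$$\hat S(\omega)=\frac1T\sum_{b=1}^N\Big|\sum_{k=1}^{3D}\tau_kc^b_ke^{\mathrm i\omega k}\Big|^2 .$$

**Corollary 2.** *For every loss sequence, every $\epsilon$-baseline of it and every taper, Algorithm 1 with $G=3D$ satisfies*
$$R_T\le C\Big(\sqrt{nT\rho(\hat S,\epsilon)}+nDL_\infty\log^2T\Big),\qquad\text{and}\qquad\rho(\hat S,\epsilon)\le2\epsilon^2+\operatorname{median}(\hat S).$$

Now let $\mu$ be a finite symmetric measure on the circle, and let $S$ be the density of its absolutely continuous part. Let $\mathcal E_T(\mu,\epsilon)$ be the class of random loss sequences that have an $\epsilon$-baseline with
$$\mathbb Ec_t=0,\qquad\mathbb Ec_sc_t=\int e^{\mathrm i\omega(s-t)}\,d\mu(\omega),\qquad\mathbb Ec_t^4\le4(\mathbb Ec_t^2)^2 .$$
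The last condition only serves to control $L_\infty$, and 4 may be replaced by any larger constant. For random losses, $R_T$ also averages over the losses.

**Theorem 3.** *Fix $n$, $\mu$ and $\epsilon$, and let $\rho=\rho(S,\epsilon)$.*

1. *Algorithm 1 with $D=\lceil\log T\rceil$ and $G=3D$ satisfies $\displaystyle\limsup_{T\to\infty}\ \sup_{\mathcal E_T(\mu,\epsilon)}R_T/\sqrt{nT\rho}\le C$.*
2. *If $T\ge(n\rho/\epsilon^2)^2$, there is a member of $\mathcal E_T(\mu,\epsilon)$ on which every player has $R_T\ge\sqrt{nT\rho}/250$.*

The last result drops stationarity. For a $D\times D$ covariance matrix $\Sigma$, let
$$\rho_\Sigma=\frac1D\min\big\{\operatorname{tr}(U\Sigma)+\epsilon^2\|U\|_\square:\ U\in\mathbb R^{D\times D},\ U\succeq0,\ U_{tt}\ge1\text{ for all }t\big\}.$$

**Theorem 4.** *Let the blocks of $c$ be independent $\mathcal N(0,\Sigma)$ vectors. Let $r\ge1+\max_t\Sigma_{tt}/\epsilon^2$, and suppose that $D$ divides $T$ and $T\ge nD^2r^3\log^5T$.*

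1. *For all losses with $\epsilon$-baseline $c$, Algorithm 1 with $G=3Dr$ has $R_T\le C\sqrt{nT\rho_\Sigma}$.*
2. *There are losses with $\epsilon$-baseline $c$ on which every player has $R_T\ge C^{-1}\sqrt{nT\rho_\Sigma/\log T}$.*

## 3 Preliminaries

We write $\operatorname{Breg}_F(x\|y)=F(x)-F(y)-\nabla F(y)^\top(x-y)$. A function on $\mathbb R^k$ is **regular** if it is smooth and its Hessian lies between two positive multiples of the identity.

The function $x\mapsto\int(x-S)_+$ is continuous and unbounded, and it is strictly increasing where it is positive. So the water level is well defined, and it is at least $\epsilon^2$.

**Lemma 5.** *The water level satisfies*
$$\rho(S,\epsilon)=\min_{|E|>0}\frac{\epsilon^2+\int_ES}{|E|},\qquad\rho(S,\epsilon)\le2\exp\int\log(S+\epsilon^2),\qquad\lim_{L\to\infty}\rho(L^2S,\epsilon)=\frac{\epsilon^2}{|\{S=0\}|}.$$

*Proof.* Every $E$ satisfies $\int_E(\rho-S)\le\epsilon^2$, with equality for $E=\{S<\rho\}$. Next, $\epsilon^2\ge\int(\rho-S)\,\epsilon^2/(S+\epsilon^2)$ rearranges to $(\rho+\epsilon^2)\int(S+\epsilon^2)^{-1}\le2$, and Jensen's inequality gives the second claim. The third holds because $\int(x-L^2S)_+\to x\,|\{S=0\}|$ for every $x>0$. ∎

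Both the upper and the lower bounds use the following inequality.

**Lemma 6** (Brascamp and Lieb, 1976)**.** *If $X$ has density proportional to $e^{-\Phi}$ with $\Phi$ regular, and $f$ is locally Lipschitz with $\mathbb Ef(X)^2<\infty$, then*
$$\operatorname{Var}f(X)\le\mathbb E\big[\nabla f(X)^\top\nabla^2\Phi(X)^{-1}\nabla f(X)\big].$$

## 4 A variance bound for correlated sampling

Fix losses with effective range at most $2\epsilon$, and give each block its own independent random seed. The quantities $\lambda_b,\beta_b,p_b,Q_b$ are functions of the seeds of blocks $1,\dots,b-2$. The pulls in block $b$ are functions of these seeds and seed $b$. In particular, **the pulls in blocks $b-1$ and $b+1$ do not depend on seed $b$.**

Let $\mathcal F_b$ be generated by the seeds of blocks $1,\dots,b-1$ and $b+1$. Let $\mathbb E_b$ denote expectation given $\mathcal F_b$, $a_b$ and $a_b'$. Under $\mathbb E_b$, the coordinates of $y^b$ outside $\mathcal B_b$ are constants. For $t\in\mathcal B_b$, let $\bar l_t$ be $l_t$ clipped coordinatewise to $[-\lambda_b,\lambda_b]$, and let $\bar L_b=\sum_{t\in\mathcal B_b}\bar l_t$.

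**Lemma 7.** *For every block:*

1. *$\mathbb E_bZ_b=\bar L_b(a_b)-\bar L_b(a_b')$ and $\operatorname{Var}_b(Z_b)\le200\,\mathbb E_b[y^{b\top}Q_by^b]$.*
2. *$\mathbb E_b\big[\sum_{t\in\mathcal B_b}y^b_t+2\kappa_bZ_b^2\big]\le\frac12\big(\bar L_b(a_b)+\bar L_b(a_b')\big)+448\,\mathbb E_bM_b+2\gamma\epsilon D$.*
3. *$\mathbb E_b\big[|Z_b|\,\mathbb 1\{|Z_b|>\alpha_b/2\}\big]\le8G\lambda_b/T$.*

Part 1 bounds the variance by a linear function of $Q_b$ whose coefficients the player observes. This makes the choice of design a full-information problem.

*Proof.* The case $\lambda_b=0$ is trivial. Otherwise drop the index $b$ and put
$$m_t=\frac{\bar l_t(a)+\bar l_t(a')}2,\qquad\delta_t=\frac{\bar l_t(a)-\bar l_t(a')}2,\qquad\bar\delta=\sum_{t\in\mathcal B}\delta_t,\qquad V=\mathbb E_b[y^\top Qy].$$
In every round of the block except the explore rounds, $y_t=m_t+x_t\delta_t$.

Condition on everything in the window except the signs of the bets. These signs are then independent, each with variance at least $3/4$. So the conditional mean of $y^\top Qy$ is at least $\frac34\sum_{t\text{ bet}}Q_{tt}\delta_t^2$. Each round is a bet with probability $1/4$, and therefore
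$$\sum_{t\in\mathcal B}\delta_t^2\le\sum_{t\in\mathcal B}Q_{tt}\delta_t^2\le6V. \tag{3}$$

*Part 1.* Let $\mathcal C$ be the set of carrier rounds. Let $\mathcal G$ record the types and all pulls outside $\mathcal C$. Bets depend only on probes, so $\mathcal G$ is independent of $w$. Given $\mathcal G$,
$$\langle w,y\rangle=\sum_{t\in\mathcal W\setminus\mathcal C}w_ty_t+\sum_{t\in\mathcal C}\big(w_tm_t+|w_t|\delta_t\big).$$
This is a Lipschitz function of $w$, and its gradient equals $y$ almost everywhere. Lemma 6 with $\Phi(w)=\frac12w^\top Q^{-1}w$ gives $\mathbb E_b\operatorname{Var}_b(Z\mid\mathcal G)\le32\pi V$.

Since $\mathbb E|w_t|=\sqrt{2Q_{tt}/\pi}$, we also have
$$\mathbb E_b[Z\mid\mathcal G]=8\sum_{t\in\mathcal C}\sqrt{Q_{tt}}\,\delta_t .$$
Rounds join $\mathcal C$ independently with probability $1/(4\sqrt{Q_{tt}})$. So this sum has mean $2\bar\delta$ and variance at most $16\sum_tQ_{tt}\delta_t^2\le96V$. Finally, $32\pi+96\le200$.

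*Part 2.* Carrier, probe and idle signs have mean zero. In an explore round, $y_t\le m_t+2\epsilon$. A probe $s$ has $\mathbb E_b[x_sy_s]=\delta_s$, so by (3),
$$\mathbb E_b\sum_{t\text{ bet}}x_t\delta_t=-16\kappa\sum_{s<t}\delta_s\delta_t=-8\kappa\bar\delta^2+8\kappa\sum_t\delta_t^2\le-8\kappa\bar\delta^2+48\kappa V .$$
Part 1 gives $2\kappa\mathbb E_bZ^2\le8\kappa\bar\delta^2+400\kappa V$. The terms in $\bar\delta^2$ cancel, and $\kappa V=\mathbb E_bM$.

*Part 3.* Let $\bar w=\sum_{t\in\mathcal W}|w_t|\big/\sum_{t\in\mathcal W}\sqrt{Q_{tt}}$. This is a convex combination of absolute values of standard Gaussians, so $\mathbb E_be^{2\bar w}\le2e^2\le15$. Since $\sum_t\sqrt{Q_{tt}}\le\sqrt2G$, we have $|Z|\le15G\lambda\bar w$. Thus $|Z|>\alpha/2$ implies $\bar w>2\log T$, and then $\bar w\le e^{2\bar w}/T^2$. The expectation is at most $225G\lambda/T^2\le8G\lambda/T$. ∎

## 5 Full-Information FTRL and Matrix Exponentiated Gradient

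Both lemmas in this section are deterministic and concern one track. Blocks with $\lambda_b=0$ form an initial segment and contribute nothing, so we discard them.

**Lemma 8.** *Let $b^*$ be the last block of the track. For every $u$ in the interior of $\Delta_n$,*
$$\sum_b\tilde L_b^\top(p_b-u)\le F_{b^*}(u)+\sum_b\left[2\kappa_bZ_b^2+\frac{|Z_b|}{p_b(a_b)}\mathbb 1\{|Z_b|>\alpha_b/2\}\right].$$

*Proof.* On the simplex,
$$F_b(q)=4\beta_b\Big(\sqrt n-\sum_i\sqrt{q(i)}\Big)+\alpha_b\sum_i\log\frac1{nq(i)} .$$
Both parts are nonnegative and both weights are nondecreasing along the track. So $0\le F_b\le F_{b+3}$.

Let $O_b$ be the objective minimized by $p_b$. As $p_b$ is interior, $O_b(q)=O_b(p_b)+\operatorname{Breg}_{F_b}(q\|p_b)$ on $\Delta_n$. Hence
$$O_b(q)+\tilde L_b^\top q\ge O_b(p_b)+\tilde L_b^\top p_b-\Psi_b,\qquad\Psi_b=\sup_{q'\in\Delta_n}\big[\tilde L_b^\top(p_b-q')-\operatorname{Breg}_{F_b}(q'\|p_b)\big].$$
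For $b<b^*$ take $q=p_{b+3}$, so that the left side is at most $O_{b+3}(p_{b+3})$. For $b=b^*$ take $q=u$. Summing gives $\sum_b\tilde L_b^\top(p_b-u)\le F_{b^*}(u)+\sum_b\Psi_b$.

To bound $\Psi_b$, write $x=p_b(a_b)$ and keep only coordinate $a_b$ of the divergence:
$$\Psi_b\le\sup_{0<z\le1}\Big[\frac{Z_b}x(x-z)-\operatorname{Breg}_{f_b}(z\|x)\Big].$$
This is always at most $|Z_b|/x$. If $|Z_b|\le\alpha_b/2$, the concave function in brackets has derivative at most $|Z_b|/x-\alpha_b/(2x)\le0$ at $z=2x$, so we may restrict to $z\le2x$. There $f_b''(z)\ge f_b''(x)/4=1/(4\kappa_bx^2)$. Thus $\Psi_b\le\sup_v[Z_bv-v^2/(8\kappa_b)]=2\kappa_bZ_b^2$. ∎

**Lemma 9.** *Let $U_b$ be as in Theorem 1, and let $h=\max_b\beta_b\lambda_b$ over the track. Then*
$$\sum_b\beta_bM_b\le2\sum_b\beta_b\kappa_b\,y^{b\top}U_by^b+(12KG\log T+2)h .$$

*Proof.* Let $U\in\mathcal Q$ and $\tilde Q=\exp(\log Q_b-\Theta_b)$. The matrix $Q_{b+3}$ is the Bregman projection of $\tilde Q$ onto $\mathcal Q$, so
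$$\mathrm{KL}(U\|Q_{b+3})\le\mathrm{KL}(U\|\tilde Q)=\mathrm{KL}(U\|Q_b)+\operatorname{tr}(U\Theta_b)+\operatorname{tr}\tilde Q-\operatorname{tr}Q_b .$$
By the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ and by (1),
$$\operatorname{tr}\tilde Q\le\operatorname{tr}(Q_be^{-\Theta_b})\le\operatorname{tr}Q_b-\tfrac12\operatorname{tr}(Q_b\Theta_b).$$
Combining the two displays and multiplying by $2\beta_b\lambda_b$ gives
$$\beta_bM_b\le2\beta_b\kappa_b\,y^{b\top}Uy^b+2\beta_b\lambda_b\big[\mathrm{KL}(U\|Q_b)-\mathrm{KL}(U\|Q_{b+3})\big].$$

On $\mathcal Q\times\mathcal Q$ we have $0\le\mathrm{KL}\le2G(\log2G+\log T+1)\le6G\log T$. The weights $\beta_b\lambda_b$ are nondecreasing. Summation by parts therefore bounds the total of the last term, over any run with a fixed $U$, by $12Gh\log T$.

Apply this on each of the $K$ runs with $U=U_b+I/T\in\mathcal Q$. By (1), the summand $I/T$ adds at most $2h$ in total. ∎

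## 6 Scale-free bandit regret bounds

### 6.1 Individual sequences

*Proof of Theorem 1.* Let $i^\star$ be the best arm and $u=(1-1/T)\mathbf 1^{i^\star}+\mathbf 1/(nT)$. We bound the regret on the clipped losses one track at a time, and then bound the effect of clipping.

**Step 1: regret on one track.** Let $\Gamma=\sum_bM_b$, summed over the track. Given $\mathcal F_b$, the arms $a_b,a_b'$ are independent with law $p_b$. Lemma 7(1) gives $\mathbb E[\tilde L_b\mid\mathcal F_b]=\bar L_b-(p_b^\top\bar L_b)\mathbf 1$, so
$$\mathbb E\big[\tilde L_b^\top(p_b-u)\big]=\mathbb E\big[\bar L_b^\top(p_b-u)\big].$$
By Lemma 7(2),
$$\mathbb E\sum_b\Big[\sum_{t\in\mathcal B_b}y^b_t-\bar L_b^\top u\Big]\le\mathbb E\sum_b\Big[\tilde L_b^\top(p_b-u)-2\kappa_bZ_b^2+448M_b+2\gamma\epsilon D\Big].$$

Now apply Lemma 8, which cancels the terms $2\kappa_bZ_b^2$. By Lemma 7(3), the indicator terms contribute at most $32nGL_\infty$. We have $F_{b^*}(u)\le4\Gamma+240\,nGL_\infty\log^2T$ and $ND\le2T$. Replacing $u$ by $\mathbf 1^{i^\star}$ costs at most $2\epsilon$. Hence
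$$\mathbb E\sum_b\sum_{t\in\mathcal B_b}\big[\bar l_t(i_t)-\bar l_t(i^\star)\big]\le452\,\mathbb E\Gamma+C\big(\epsilon\sqrt{nT}+nGL_\infty\log^2T\big). \tag{4}$$

**Step 2: bounding $\Gamma$.** By the definition of $\beta_b$ and by (1),
$$\Gamma^2=\sum_bM_b^2+2\sqrt n\sum_b\beta_bM_b\le4GL_\infty\Gamma+2\sqrt n\sum_b\beta_bM_b .$$
Also $\beta_b\le\Gamma/\sqrt n$, so $h\le4L_\infty\Gamma/\sqrt n$ in Lemma 9. We split the sum on the right side of that lemma into two parts.

Say that block $b$ *overflows* if $|l_t(i_t)|>\lambda_b$ for some $t\in\mathcal W_b$. Then $\lambda_{b+3}\ge4\lambda_b$, so the levels $\lambda_b$ of the overflowing blocks of the track sum to at most $8L_\infty$. By (1), $\kappa_by^{b\top}U_by^b\le G\lambda_b$. These blocks therefore contribute at most $8GL_\infty\Gamma/\sqrt n$.

In any other block, $y^b$ consists of unclipped losses. So $\beta_b\kappa_by^{b\top}U_by^b\le\Lambda_b(U_b)/\sqrt{p_b(a_b)}$.

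Collecting terms,
$$\Gamma^2\le110\,KGL_\infty(\log T)\,\Gamma+4\sqrt n\sum_b\frac{\Lambda_b(U_b)}{\sqrt{p_b(a_b)}} .$$
The numbers $\Lambda_b(U_b)$ are deterministic, and $\mathbb E\,p_b(a_b)^{-1/2}=\mathbb E\sum_i\sqrt{p_b(i)}\le\sqrt n$. Solving the quadratic inequality and applying Jensen's inequality,
$$\mathbb E\Gamma\le110\,KGL_\infty\log T+2\sqrt{n\sum_b\Lambda_b(U_b)} . \tag{5}$$

**Step 3: clipping.** Clipping changes the regret of a round $t\in\mathcal B_b$ by at most $2\|l_t\|_\infty$, and only if $\|l_t\|_\infty>\lambda_b$. For $k\in\mathbb Z$, let
$$\mathcal T_k=\{t:\ 2^{k-1}\epsilon<\|l_t\|_\infty\le2^k\epsilon\}.$$
Call a round *revealing* if $|l_t(i_t)|\ge\|l_t\|_\infty/2$.

A revealing round of $\mathcal T_k$ in block $b$ ensures $\lambda_{b+2}\ge2^k\epsilon$. So from the first such round onwards, at most $2D$ rounds of $\mathcal T_k$ are affected.

Given the past, each round is revealing with probability at least $\gamma/n$. So the expected number of rounds of $\mathcal T_k$ before its first revealing one is at most $n/\gamma$. For $k\ge3$ this number is zero, because $|l_t(i_t)|\ge\|l_t\|_\infty-2\epsilon\ge\|l_t\|_\infty/2$.

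The expected cost of clipping is thus at most
$$\sum_{k\le2}2^{k+1}\epsilon\,\frac n\gamma+\sum_{k:\,2^{k-1}\epsilon<L_\infty}2^{k+1}\epsilon\cdot2D\le16\epsilon\sqrt{nT}+16DL_\infty .$$
Substituting (5) into (4), summing over the three tracks and adding this cost proves the theorem. ∎

### 6.2 Spectral bounds

*Proof of Corollary 2.* For a set of frequencies $E$ with $|E|>0$, define the real symmetric matrix $U$ by
$$x^\top Ux=\frac1{|E|}\int_E\Big|\sum_{k=1}^{3D}\tau_kx_ke^{\mathrm i\omega k}\Big|^2 .$$
It has $U_{kk}=\tau_k^2$, so it is a design of trace at most $3D$. Parseval's identity gives $\|U\|_\square\le3D/|E|$. By (2),
$$\sum_b\Lambda_b(U)\le\frac{2T\int_E\hat S+6ND\epsilon^2}{|E|}\le12T\,\frac{\epsilon^2+\int_E\hat S}{|E|}.$$
Minimize over $E$ using Lemma 5, and apply Theorem 1 with $K=1$. The term $\epsilon\sqrt{nT}$ is absorbed because $\rho\ge\epsilon^2$. For the second claim, take $E=\{\hat S\le\operatorname{median}(\hat S)\}$ in Lemma 5. ∎

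**Corollary 10.** *Suppose that the losses have an $\epsilon$-baseline $c_t=\sum_kA_k\cos(\omega_kt+\phi_k)$ with $\sum_k|A_k|\le A$. Suppose that all frequencies $\pm\omega_k$ avoid some unknown arc of length $4\theta$. Let $D=\lceil9/\theta\rceil\lceil\log T\rceil$ and $G=3D\le T$. Then*
$$R_T\le C\Big(\epsilon\sqrt{nT/\theta}+\frac{n(A+\epsilon)}\theta\log^3T\Big).$$

*Proof.* Let $m=\lceil9/\theta\rceil$. Convolve the indicator of $\{1,\dots,2D\}$ with $\lceil\log T\rceil$ copies of the uniform distribution on $\{0,\dots,m\}$. The result is a taper. At distance at least $\theta$ from zero, its Fourier transform has modulus at most $2D(\pi/(m\theta))^{\lceil\log T\rceil}\le2D/T$.

Let $E$ be the middle half of the arc, so $|E|=\theta/\pi$. For $\omega\in E$, a window contained in $[T]$ contributes at most $(2DA/T)^2$ to $T\hat S(\omega)$. At most three other windows each contribute at most $(3DA)^2$. Lemma 5 gives $\rho(\hat S,\epsilon)\le\pi\epsilon^2/\theta+31D^2A^2/T$, and Corollary 2 applies. ∎

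### 6.3 Random baselines

*Proof of Theorem 3(1).* Take $\tau$ to be the indicator of the middle block, and let $\sigma^2=\mathbb Ec_t^2$. Then $\mathbb E\hat S\le S_D+D^2\sigma^2/T$, where $S_D$ is the convolution of $\mu$ with the Fejér kernel of order $D$. The last term accounts for an incomplete final block. The first formula of Lemma 5 gives
$$\mathbb E\rho(\hat S,\epsilon)\le\rho(S_D,\epsilon)+D^2\sigma^2/T .$$

The Fejér means of a finite measure converge almost everywhere to the density of its absolutely continuous part (Zygmund, 1959, Chapter III, §8). By bounded convergence, $\int(x-S_D)_+\to\int(x-S)_+>\epsilon^2$ for each $x>\rho$. Hence $\limsup_D\rho(S_D,\epsilon)\le\rho$.

Finally, $\mathbb EL_\infty\le\epsilon+\sigma(4T)^{1/4}$, so the additive term of Corollary 2 has expectation $o(\sqrt T)$. Take expectations in that corollary and apply Jensen's inequality. All these estimates are uniform over the class. ∎

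*Proof of Theorem 4(1).* Testing $U=I$ shows that $\rho_\Sigma\le r\epsilon^2$. So a minimizer $U$ satisfies $\operatorname{tr}U\le\|U\|_\square\le Dr$. Padded with zeros, it is a design, and (2) gives $\mathbb E\sum_b\Lambda_b(U)\le2T\rho_\Sigma$.

Moreover $\mathbb EL_\infty\le C\epsilon\sqrt{r\log T}$. By the assumption on $T$, the additive term of Theorem 1 has expectation at most $C\epsilon\sqrt{nT}$. Since $\rho_\Sigma\ge\epsilon^2$, the claim follows. ∎

## 7 Lower bounds

The adversary adds a common perturbation $j_t$ to all arms, so that $c+j$ behaves like white noise. It then lowers the loss of one hidden arm.

A Gaussian perturbation with spectral density $(\rho-S)_+$ would whiten the baseline, but it is not bounded by $\epsilon$. Shrinking it loses a factor $\sqrt{\log T}$. Since $\rho$ does not grow with $T$, that loss would make Theorem 3 empty for large $T$. Section 7.2 constructs a bounded substitute.

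### 7.1 Hiding an arm in correlated noise

The following lemma extends the argument of Auer et al. (2002) to dependent noise.

**Lemma 11.** *Let $c,j$ be random vectors in $\mathbb R^T$, and let $d_1,\dots,d_T\ge0$. Assume the following.*

1. *With probability at least $15/16$, $|j_t|+d_t\le\epsilon$ for all $t$.*
2. *The vector $c+j$ has the law of $Y+W$, where $Y$ and $W$ are independent and $Y$ has density $e^{-\Phi}$ with $\Phi$ regular.*
3. *There are functions $h_t$ with $\sum_td_t^2\,\mathbb Eh_t(Y)\le n/8$ such that $\operatorname{Breg}_\Phi(y+u\|y)\le\sum_th_t(y)u_t^2$ whenever $0\le u_t\le d_t$ for all $t$.*

*Then there are losses with $\epsilon$-baseline $c$ on which every player has $R_T\ge\frac3{16}\sum_td_t$.*

*Proof.* Draw $i^\star$ uniformly and independently. First consider the losses $c_t+j_t-d_t\mathbb 1\{i=i^\star\}$. Represent $c+j$ as $Y+W$, and condition on $W$ and on the player's seed. The player is now deterministic, and we may subtract $W$ from its observations.

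Let $\mathbb P_i$ be the law of the observations $y$ when $i^\star=i$, and let $\mathbb P_0$ be the law of $Y$. Put $u^i_t(y)=d_t\mathbb 1\{i_t=i\}$, which depends only on $y_1,\dots,y_{t-1}$. The triangular bijection $y\mapsto y+u^i(y)$ preserves Lebesgue measure. So $\mathbb P_i$ has density $e^{-\Phi(y+u^i(y))}$, and
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\mathbb E\big[\nabla\Phi(Y)^\top u^i(Y)\big]+\mathbb E\operatorname{Breg}_\Phi\big(Y+u^i(Y)\,\|\,Y\big).$$
The first term is zero, as one sees by integrating its $t$-th summand over $y_t$.

Since $\sum_i(u^i_t)^2=d_t^2$, assumption 3 gives $\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le n/8$. By the inequalities of Pinsker and Jensen, for every $t$,
$$\frac1n\sum_i\mathbb P_i(i_t=i)\le\frac1n+\frac14\le\frac34 .$$
The expected regret is therefore at least $\frac14\sum_td_t$.

When the event in assumption 1 fails, replace every loss by $c_t$. This makes $c$ an $\epsilon$-baseline surely. The realized regret was at most $\sum_td_t$, so its expectation falls by at most $\frac1{16}\sum_td_t$. ∎

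### 7.2 Bounded noise that fills a subspace

Let $\eta=1/(4\sqrt T)$ and $\psi(g)=\arctan g+\eta g$. Let $\varphi$ be an even function with $\varphi'=\psi^{-1}$, in analogy with the way Putta and Agrawal obtain a regularizer from a potential.

Let $A\in\mathbb R^{T\times k}$ have orthonormal columns, let $P=AA^\top$, and suppose that $P_{tt}\le\nu/2$ for all $t$. Define
$$\Phi_0(x)=\min\Big\{\nu\sum_{t=1}^T\varphi(s_t):\ A^\top s=x\Big\},$$
and let $s(x)$ be the minimizer. Let $X$ have density proportional to $e^{-\Phi_0}$.

Infimal convolutions of this kind occur in the reverse Brascamp–Lieb inequality (Barthe, 1998). Densities of small Fisher information on convex bodies are constructed by Colbrook and Stepaniants (2026). Because the player is adaptive, we need the pointwise, coordinatewise bound in part 2 below.

**Lemma 12.** *The function $\Phi_0$ is regular, and:*

1. *$\mathbb P(\|s(X)\|_\infty>3)\le1/16$ and $\mathbb E\sum_t\varphi''(s_t(X))\le2T$.*
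2. *If $\|u\|_\infty\le\sqrt\eta$, then $\operatorname{Breg}_{\Phi_0}(x+A^\top u\|x)\le\frac{e\nu}2\sum_t\varphi''(s_t(x))u_t^2$.*
3. *For $v\in\mathbb R^T$, the variable $v^\top s(X)$ has mean zero, second moment at most $\sigma_v^2=2\|v\|_2^2/\nu$, and fourth moment at most $5\sigma_v^4$.*

*Proof.* Let $\xi=\nabla\Phi_0(x)$ be the Lagrange multiplier of the constraint, and let $g=A\xi/\nu$. The optimality conditions are
$$s_t=\psi(g_t),\qquad x=A^\top\psi(A\xi/\nu).$$
Let $\Omega=\operatorname{diag}(\psi'(g_t))$, so that $\eta I\preceq\Omega\preceq2I$. The map $\xi\mapsto x$ is a smooth gradient map with Jacobian $A^\top\Omega A/\nu$, and hence a diffeomorphism. It follows that $\Phi_0$ is regular and $\nabla^2\Phi_0=\nu(A^\top\Omega A)^{-1}$.

The matrix $\Omega^{1/2}A(A^\top\Omega A)^{-1}A^\top\Omega^{1/2}$ is an orthogonal projection, so
$$A(A^\top\Omega A)^{-1}A^\top\preceq\Omega^{-1}. \tag{6}$$

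*Part 1.* We have $\varphi''(s_t)=1/\psi'(g_t)\le1+g_t^2$. By (6), $(A^\top\Omega A)^{-1}\preceq A^\top\Omega^{-1}A$, so
$$\operatorname{tr}\nabla^2\Phi_0\le\nu\sum_tP_{tt}(1+g_t^2)\le\frac{\nu^2}2\big(T+\|g\|_2^2\big).$$
Integration by parts gives
$$\nu^2\,\mathbb E\|g\|_2^2=\mathbb E\|\nabla\Phi_0(X)\|_2^2=\mathbb E\operatorname{tr}\nabla^2\Phi_0(X)\le\frac{\nu^2}2\big(T+\mathbb E\|g\|_2^2\big).$$
These expectations are finite by regularity, so $\mathbb E\|g\|_2^2\le T$. This proves the second claim. For the first, $|s_t|\le\pi/2+\eta\|g\|_2$, and Markov's inequality gives $\mathbb P(\eta\|g\|_2>1)\le\eta^2T=1/16$.

*Part 2.* For a scalar $g$, put $q=1/(1+g^2)$. Then $|\psi''(g)|\le2q^{3/2}$ and $\psi'(g)^2=(q+\eta)^2\ge2q^{3/2}\sqrt\eta$. Hence $|(\log\varphi'')'|=|\psi''|/\psi'^2\le1/\sqrt\eta$. So $\varphi''$ changes by a factor of at most $e$ over a distance $\sqrt\eta$.

The vector $s(x)+u$ is feasible in the definition of $\Phi_0(x+A^\top u)$, and $\xi^\top A^\top u=\nu\sum_t\varphi'(s_t)u_t$. Therefore
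$$\operatorname{Breg}_{\Phi_0}(x+A^\top u\|x)\le\nu\sum_t\operatorname{Breg}_\varphi(s_t+u_t\|s_t)\le\frac{e\nu}2\sum_t\varphi''(s_t)u_t^2 .$$

*Part 3.* The function $f(x)=v^\top s(x)$ is odd and $X$ is symmetric, so $\mathbb Ef=0$. We have $\nabla f=(A^\top\Omega A)^{-1}A^\top\Omega v$. By (6),
$$\nabla f^\top(\nabla^2\Phi_0)^{-1}\nabla f\le v^\top\Omega v/\nu\le\sigma_v^2 .$$
Lemma 6 applied to $f$ gives $\mathbb Ef^2\le\sigma_v^2$. Applied to $f^2$, it gives $\operatorname{Var}(f^2)\le4\sigma_v^2\,\mathbb Ef^2$. Hence $\mathbb Ef^4\le5\sigma_v^4$. ∎

### 7.3 Stationary baselines

*Proof of Theorem 3(2).* Let $\Sigma$ and $J$ be the $T\times T$ Toeplitz matrices of $\mu$ and of $(\rho-S)_+$. Then
$$0\preceq J\preceq\rho I,\qquad J_{tt}=\epsilon^2,\qquad\Sigma+J\succeq\rho I .$$
Let $P=AA^\top$ project onto the eigenvectors of $J$ with eigenvalue above $\rho/2$. Then $P\preceq2J/\rho$ and $\rho I-J\succeq\frac\rho2(I-P)$, so
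$$P_{tt}\le\frac{2\epsilon^2}\rho,\qquad\Sigma\succeq\frac\rho2(I-P). \tag{7}$$

Apply Lemma 12 with $\nu=4\epsilon^2/\rho$. With an independent standard Gaussian vector $\zeta\in\mathbb R^T$, set
$$j=\frac\epsilon4s(X),\qquad Y=Pj+\frac{\sqrt\rho}2(I-P)\zeta,\qquad c'=Y-j=(I-P)\Big(\frac{\sqrt\rho}2\zeta-j\Big).$$
If $P=0$, take $j=0$ and omit the terms involving $\Phi_0$ and $\varphi$ below.

**The baseline.** By Lemma 12(3), $\operatorname{Cov}(j)\preceq\frac\rho{32}I$. With (7), this gives $\operatorname{Cov}(c')\preceq\frac{9\rho}{32}(I-P)\preceq\Sigma$. Let $W\sim\mathcal N(0,\Sigma-\operatorname{Cov}(c'))$ be independent, and put $c=c'+W$. Then $c$ is centered, has covariance $\Sigma$, and satisfies $c+j=Y+W$.

Each $c_t$ is a centered Gaussian minus the independent centered variable $((I-P)j)_t$. By Lemma 12(3) and (7), the latter has fourth moment at most $5\big(\rho(1-P_{tt})/32\big)^2\le\Sigma_{tt}^2$. Expanding the fourth power gives $\mathbb Ec_t^4\le3\Sigma_{tt}^2+\Sigma_{tt}^2$. So $c$ meets the conditions that define $\mathcal E_T(\mu,\epsilon)$.

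**The hidden arm.** Since $Pj=\frac\epsilon4AX$, the density of $Y$ is $e^{-\Phi}$ with the regular function
$$\Phi(y)=\Phi_0(4A^\top y/\epsilon)+\frac2\rho\|(I-P)y\|_2^2+\text{const}.$$
Set $d_t=d=\frac1{40}\sqrt{n\rho/T}$ for all $t$. The assumption on $T$ gives $4d/\epsilon\le\frac1{10}T^{-1/4}\le\sqrt\eta$. By Lemma 12(2), the Bregman bound required by Lemma 11 holds with
$$h_t(y)=\frac{32e\,\varphi''\big(s_t(4A^\top y/\epsilon)\big)+2}\rho .$$
By Lemma 12(1), $\sum_td^2\,\mathbb Eh_t(Y)\le176\,Td^2/\rho\le n/8$. Also $d\le\epsilon/4$, and $\|j\|_\infty\le3\epsilon/4$ with probability at least $15/16$. Lemma 11 gives
$$R_T\ge\frac3{16}Td\ge\frac{\sqrt{nT\rho}}{250}.\qquad∎$$

### 7.4 Arbitrary covariance

*Proof of Theorem 4(2).* Let $\mathcal J$ be the convex hull of $\{xx^\top:x\in[-\epsilon,\epsilon]^D\}$. It is compact, and $\epsilon^2\|U\|_\square=\max_{J\in\mathcal J}\operatorname{tr}(UJ)$. By the minimax theorem, some $J\in\mathcal J$ satisfies
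$$D\rho_\Sigma=\inf\big\{\operatorname{tr}\big(U(\Sigma+J)\big):\ U\succeq0,\ U_{tt}\ge1\text{ for all }t\big\}.$$
This semidefinite program is strictly feasible. By duality there is a vector $v\ge0$ with $\operatorname{diag}(v)\preceq\Sigma+J$ and $\sum_{t\le D}v_t=D\rho_\Sigma$.

Add $\epsilon^2I$ to $J$ and $\epsilon^2$ to each $v_t$. Then $J_{tt}\le2\epsilon^2$ and $\epsilon^2\le v_t\le2r\epsilon^2$. Extend $v$ periodically, and put $\bar v=\sum_{t\le T}v_t\ge T\rho_\Sigma$.

Let $\chi=16\log(32T)$, and let $j$ have independent $\mathcal N(0,J/\chi)$ blocks, independent of $c$. A union bound gives $\mathbb P(\|j\|_\infty>\epsilon/2)\le1/16$.

The Gaussian vector $c+j$ has covariance at least $\operatorname{diag}(v)/\chi$. So it has the law of $Y+W$ with $Y\sim\mathcal N(0,\operatorname{diag}(v)/\chi)$ and $W$ independent. Take
$$h_t=\frac\chi{2v_t},\qquad d_t=\frac{v_t}2\sqrt{\frac n{\chi\bar v}} .$$
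Then $\sum_td_t^2h_t=n/8$ and $d_t\le r\epsilon\sqrt{n/(\chi T)}\le\epsilon/2$. Lemma 11 gives $R_T\ge\frac3{32}\sqrt{nT\rho_\Sigma/\chi}$. ∎
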